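# When does eigenspace averaging need a reference solution?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Procrustes fixing combines the $r$-dimensional eigenspaces computed on $m$ machines by aligning them with one local solution and averaging. The output depends on which machine supplies this reference. We ask how far apart the local solutions can be before every aggregation rule has to make such a choice. Let $\Delta$ be their diameter in the spectral subspace distance. If $\Delta^2<m/(2(m-1))$, we show that the Procrustes mean is unique and is computed by a damped form of iterative refinement. At this value of $\Delta$, and for large $r$, there are inputs on which no rule that treats all machines and all coordinate systems alike can give a useful answer. When $r$ is fixed and $m$ is arbitrary, the critical value of $\Delta^2$ is $\frac12+(\log r)^{-2+o(1)}$. The upper bound comes from a truncated exterior algebra. The lower bound comes from showing that an average of rank-$r$ projectors of squared diameter at most $\frac12+c/\log^2(2r)$ has an eigengap of order at least $1/\log(2r)$, however many projectors there are.

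## 1 Overview & Background

In distributed eigenspace estimation, each of $m$ machines sends a coordinator an orthonormal basis $V_i\in\mathbb R^{d\times r}$ of a local invariant subspace. These bases are defined only up to rotation, so they cannot be averaged directly. The *Procrustes fixing* method of Charisopoulos, Benson and Damle [4] first rotates each of them toward a reference solution, by default $V_1$. Those authors observe that the result is sensitive to the reference. They propose to repeat the procedure with the previous output as the new reference, and they study this *iterative refinement* experimentally.

One would like refinement to erase the initial choice, but this is not always possible. Take three lines in the plane at mutual angles of $60^\circ$. A rotation permutes them and fixes no line. Any procedure that returns a line must therefore favor a machine or a coordinate system.

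How much disagreement does it take to force such a choice? We show that less is needed in higher rank: the critical angle tends to $45^\circ$. We find its exact dependence on the number of machines, and its dependence on the rank up to doubly logarithmic factors. All results are deterministic, and none assumes a ground truth.

### 1.1 Contribution & outline

Let $\Delta$ be the sine of the largest principal angle between any two local solutions.

* **Fixed number of machines.** If $\Delta^2<m/(2(m-1))$, the Procrustes mean is unique, solves a concave program, and is the limit of damped refinement (Theorem 1). For $r\ge 2^{m-2}$, no symmetric rule can tolerate equality (Theorem 2). The undamped refinement of [4] converges linearly to the same mean from every local reference when $\Delta^2<1/3$.

* **Fixed rank.** With the number of machines unrestricted, the critical diameter $\Delta_\star(r)$ satisfies (Theorem 3)
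$$
\frac1{\log^2 r}\ \lesssim\ \Delta_\star(r)^2-\frac12\ \lesssim\ \Big(\frac{\log\log r}{\log r}\Big)^2 .
$$
The lower bound is attained by projector averaging, through an eigengap estimate that is independent of $m$ and $d$ (Theorem 4).

Section 2 states the results and assembles the proofs from lemmas, which are proved in the appendices.

### 1.2 Related work

Sign fixing for $r=1$ was analyzed in [11], and projector averaging in [8]. Later work treats corrupted machines [5] and limit distributions [19]. These papers bound the distance to a population eigenspace. They do not ask when a reference is necessary.

**Means of subspaces.** The general uniqueness theorem for Riemannian centers of mass [1] requires a small geodesic ball. As a condition on the spectral distance, this means $\Delta\lesssim r^{-1/2}$. Weinstein [18], following de la Harpe and Karoubi, averages projectors to produce invariant subspaces. The average is within $\Delta$ of a projector, which gives an eigengap for $\Delta<1/2$. An elementary variance computation extends this to the range of Theorem 1 (Remark 2), but does not detect the rank.

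Alternating alignment and averaging goes back to Gower [12]. Ling [15] gives sufficient signal-to-noise conditions for convergence and for tightness of a semidefinite relaxation under adversarial noise, with an unconstrained template. The template here is orthonormal, as in [4], and the condition is sharp. Our concave objective is the fidelity term of the Bures–Wasserstein barycenter problem [2].

**Obstructions and dimension bounds.** The conflict between averaging and anonymity is familiar from topological social choice [6]. Our impossibility results use orthogonal equivariance in place of continuity. The configuration in Theorem 2 is a classical equi-isoclinic family [14], whose symmetries were studied by Fickus, Gomez-Leos and Iverson [9]. Such families give only $\Delta_\star(r)^2-\frac12\lesssim1/\log r$. To reach the correct exponent we deform them by a slowly varying term that changes sign, in the spirit of domain-wall fermions [13].

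For the converse we use Nayak's bound on random access codes [16]. Extracting qubits from almost anticommuting operators to bound a dimension is an idea from [3, 17]. The additional step here is to show that a *single* small eigenvalue forces approximate anticommutation along long random products.

### 1.3 Notation

We write $\mathbb O_{d,r}$ for the $d\times r$ matrices with orthonormal columns, and identify such a matrix with its column span when convenient. Throughout, $m\ge2$ and $r<d$. The norms $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$ are spectral (Euclidean on vectors), Frobenius and nuclear. The symbol $\lesssim$ hides absolute constants.

Put $P_V=VV^\top$, $J_V=2P_V-I$ and $\operatorname{dist}(U,V)=\|P_U-P_V\|$, and abbreviate $P_i=P_{V_i}$ and $J_i=J_{V_i}$. Let $\{A,B\}=AB+BA$ and $|A|=(A^\top A)^{1/2}$. For invertible symmetric $A$, let $\operatorname{sign}A=A|A|^{-1}$. We repeatedly use
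$$
\{J_U,J_V\}=2I-4(P_U-P_V)^2,\qquad \lambda_{\min}(U^\top J_VU)=1-2\operatorname{dist}^2(U,V). \tag{1}
$$
The second identity assumes equal ranks. Projectors at distance less than $1$ always have equal ranks. Finally, set
$$
\Delta=\max_{i,j}\operatorname{dist}(V_i,V_j),\qquad \gamma=1-\frac{2(m-1)}{m}\Delta^2,\qquad B=\frac1m\sum_iJ_i .
$$

## 2 Averaging without a reference

Consider rules that assign an $r$-dimensional subspace to every $m$-tuple of $r$-dimensional subspaces of $\mathbb R^d$ whose diameter is at most a given bound. A rule is **symmetric** if it is invariant under reordering the inputs and equivariant under orthogonal maps of $\mathbb R^d$. It is **nontrivial** if its output is always at distance less than $1$ from at least one input. This is a very weak requirement, since $1$ is the largest possible distance.

A *symmetry* of a tuple is an orthogonal map that permutes its members. Call the tuple an **obstruction** if every $r$-dimensional subspace invariant under all its symmetries is at distance $1$ from every member. The output of a symmetric rule is invariant under all symmetries. Hence no nontrivial symmetric rule can have an obstruction in its domain.

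### 2.1 Iterative refinement

Given a reference $W\in\mathbb O_{d,r}$ at distance less than $1$ from every $V_i$, define
$$
\tilde V_i=V_iQ_i,\qquad Q_i=\operatorname*{argmin}_{Q\in\mathbb O_{r,r}}\|V_iQ-W\|_F,\qquad \bar V(W)=\frac1m\sum_i\tilde V_i .
$$
The matrix $Q_i$ is the polar factor of $V_i^\top W$. Therefore
$$
\tilde V_i=P_iWC_i^{-1}=WC_i+S_i,\qquad C_i=(W^\top P_iW)^{1/2},\quad W^\top S_i=0,\quad S_i^\top S_i=I-C_i^2. \tag{2}
$$

> **Algorithm 1** (refinement with damping $\alpha\ge0$).
> Given $W_0\in\mathbb O_{d,r}$, let $W_{k+1}$ be an orthonormal basis for the column span of $\alpha W_k+\bar V(W_k)$.

With $\alpha=0$ and $W_0=V_1$, the first step is Procrustes fixing and the whole iteration is [4, Algorithm 2]. By (2), that first step is well defined and continuous for every $\Delta<1$, and its output is within $\Delta$ of $V_1$. A rule with a reference thus tolerates any diameter below $1$.

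The natural reference-free target is a **Procrustes mean**, meaning a minimizer of $\sum_i\min_Q\|V_iQ-W\|_F^2$ over $W\in\mathbb O_{d,r}$. Equivalently, it maximizes
$$
f(W)=\frac1m\sum_i\|V_i^\top W\|_*=F(P_W),\qquad F(Y)=\frac1m\sum_i\operatorname{tr}\big[(V_i^\top YV_i)^{1/2}\big].
$$
The function $F$ is concave on $\mathcal F=\{Y:0\preceq Y\preceq I,\ \operatorname{tr}Y=r\}$.

**Theorem 1.** *Suppose that $\Delta^2<m/(2(m-1))$, that is, $\gamma>0$.*

1. *The Procrustes mean $W_\star$ is unique as a subspace, and $P_{W_\star}$ is the unique maximizer of $F$ on $\mathcal F$. It satisfies $\operatorname{dist}(W_\star,V_i)\le\min\{\Delta,1/\sqrt2\}$ for all $i$. In particular, it defines a continuous, nontrivial, symmetric rule.*

2. *Let $\operatorname{dist}^2(W_0,V_i)\le\frac12$ for all $i$. Either take $\alpha\ge2/\gamma$ and put $a=\gamma/(8\alpha)$, or assume $\Delta^2<\frac13$, take $\alpha=0$ and put $a=1-3\Delta^2$. Then Algorithm 1 is well defined, and*
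$$
\operatorname{dist}^2(W_k,W_\star)\le\frac{2r}{a}\Big(1-\frac{a}{1+\alpha}\Big)^{k-1},\qquad k\ge1 .
$$

If $\Delta^2\le\frac12$, every local solution is an allowed starting point, so damped refinement forgets which one was used. No other rule can improve on the hypothesis $\gamma>0$ in all ranks.

**Theorem 2.** *If $r\ge2^{m-2}$ and $d\ge r+2^{m-2}$, there is an obstruction with $m$ members and $\Delta^2=m/(2(m-1))$.*

*Remark 1.* Before padding to the required rank, the example in Theorem 2 has $\sum_iP_i=\frac m2I$ and $V_j^\top P_iV_j=(1-\Delta^2)I$ for $i\ne j$. For $m\ge3$, (2) then shows that every local solution is a fixed point of Algorithm 1. Refinement returns whichever reference it was given.

### 2.2 Dependence on the rank

Theorem 2 needs a rank exponential in $m$, whereas in applications $m$ may be much larger than $r$. Let $\Delta_\star(r)$ be the supremum of the diameter bounds in $[0,1]$ for which a nontrivial symmetric rule exists in rank $r$ for all $m$ and $d$.

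**Theorem 3.** *For $r\ge3$,*
$$
\frac1{\log^2 r}\ \lesssim\ \Delta_\star(r)^2-\frac12\ \lesssim\ \Big(\frac{\log\log r}{\log r}\Big)^2 .
$$

The lower bound follows from a quantitative statement about $\bar P=\frac1m\sum_iP_i$.

**Theorem 4.** *There is an absolute constant $c\in(0,\frac12)$ with the following property. Let $\sigma=c/\log(2r)$ and suppose that $\Delta^2\le(1+\sigma^2)/2$. Then, for any $m$ and $d$,*
$$
\lambda_r(\bar P)\ge\frac{1+\sigma}2,\qquad \lambda_{r+1}(\bar P)\le\frac{1-\sigma}2 .
$$
*The leading $r$-dimensional eigenspace $U$ of $\bar P$ satisfies $\operatorname{dist}^2(U,V_i)\le(1+\sigma)/2$ for all $i$.*

*Remark 2.* Averaging (1) over all pairs gives $B^2\succeq\gamma I$. At $\Delta^2=\frac12$ this yields an eigengap of only $m^{-1/2}$. For $\Delta^2>\frac12$ it yields nothing once $m$ is large.

### 2.3 Proof outline

**Refinement.** The plan is to trap the iterates in a set on which every stationary point is a global optimum. For $a\ge0$, let
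$$
\mathcal B_a=\{W\in\mathbb O_{d,r}: W^\top J_iW\succeq aI\text{ for all }i\}.
$$
By (1), this is the set of subspaces within squared distance $(1-a)/2$ of every input. The first lemma writes alignment as a reflection, a form of the direct rotation of [7]. It then shows that the average reflection pushes toward every input at once.

**Lemma 1.** *Let $\gamma>0$ and $W\in\mathcal B_0$. Then $A_i=J_W+J_i$ satisfies $\sqrt2I\preceq|A_i|\preceq2I$, and $R_i=\operatorname{sign}A_i$ satisfies $R_iW=\tilde V_i$. The average $\bar R=\frac1m\sum_iR_i$ satisfies $\{\bar R,J_j\}\succeq\gamma I$ for every $j$.*

**Lemma 2.** *If $\gamma>0$, then $\mathcal B_0$ is nonempty. For either choice of $(\alpha,a)$ in Theorem 1, a step of Algorithm 1 is well defined on $\mathcal B_0$ and maps it into $\mathcal B_a$.*

**Lemma 3.** *Let $W\in\mathcal B_a$, let $W^+$ be the next iterate, and put $g=(I-P_W)\bar V(W)$. For $Y\in\mathcal F$, let $e=\sqrt{\operatorname{tr}((I-P_W)Y)}$. Then*
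$$
F(Y)-f(W)\le\|g\|_F\,e-\frac a2e^2,\qquad f(W^+)-f(W)\ge\frac{\|g\|_F^2}{2(1+\alpha)}. \tag{3}
$$

These lemmas are proved in Sections B.1–B.3.

*Proof of Theorem 1.* Start from any point of $\mathcal B_0$, and let $F_\star=\max_{\mathcal F}F$. For $k\ge1$ the iterates lie in $\mathcal B_a$. There the first inequality in (3) gives $F_\star-f(W)\le\|g\|_F^2/(2a)$. Combining it with the second,
$$
F_\star-f(W_{k+1})\le\Big(1-\frac a{1+\alpha}\Big)\big(F_\star-f(W_k)\big).
$$
A limit point $W_\star\in\mathcal B_a$ therefore has $f(W_\star)=F_\star$, and hence $g=0$. Applying (3) at $W_\star$ gives
$$
F_\star-F(Y)\ge\frac a2\operatorname{tr}\big((I-P_{W_\star})Y\big).
$$
The trace vanishes only for $Y=P_{W_\star}$, which proves uniqueness. For $Y=P_{W_k}$ it is at least $\operatorname{dist}^2(W_k,W_\star)$. Since $0\le F\le r$, part 2 follows. Uniqueness implies symmetry and, by compactness, continuity.

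It remains to show that $\operatorname{dist}(W_\star,V_j)\le\Delta$. Let $\lambda=1-2\operatorname{dist}^2(W_\star,V_j)\ge0$ and $\kappa=1-2\Delta^2$, and suppose that $\lambda<\kappa$. Put $J'=J_j-\lambda J_{W_\star}$. By (1),
$$
\{J',J_{W_\star}\}\succeq0,\qquad \{J',J_i\}\succeq2(\kappa-\lambda)I .
$$
Lemma 6 in Appendix A then gives $\{\bar R,J'\}\succ0$. On the other hand, (1) provides a unit vector $x\in\operatorname{span}W_\star$ with $J'x\perp W_\star$. Since $g=0$, we have $\bar Rx\in\operatorname{span}W_\star$. Thus $x^\top\{\bar R,J'\}x=0$, a contradiction. ∎

**Obstructions.** Let $E=\{x\in\mathbb R^m:\sum_kx_k=0\}$, with the symmetric group $\mathfrak S_m$ permuting coordinates. Let $u_1,\dots,u_m\in E$ be the normalized projections of the coordinate vectors, so that $\langle u_i,u_j\rangle=-1/(m-1)$ for $i\ne j$. We give the exterior algebra $\bigwedge E$ its usual inner product and write $\iota_x$ for the adjoint of $\omega\mapsto x\wedge\omega$.

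*Proof of Theorem 2.* The operators $\Gamma(x)=x\wedge{}+\iota_x$ are symmetric and traceless, and $\{\Gamma(x),\Gamma(y)\}=2\langle x,y\rangle I$. Take $J_i=\Gamma(u_i)$. This defines subspaces of dimension $2^{m-2}$ in a space of dimension $2^{m-1}$. By (1), $(P_i-P_j)^2=\frac m{2(m-1)}I$ for $i\neq j$.

The group $\mathfrak S_m$ acts by symmetries. For unit $y$, the operator $\Gamma'(y)=(y\wedge{}-\iota_y)(-1)^{\deg}$ is orthogonal and commutes with every $\Gamma(x)$, so it is also a symmetry.

Suppose that a projector $P$ commutes with all of these maps. Its value on $1\in\bigwedge^0E$ is $\mathfrak S_m$-invariant, so it is a multiple of $1$ by Lemma 8. Products of the $\Gamma'(y)$ applied to $1$ span $\bigwedge E$, so $P$ is scalar. There is thus no invariant subspace of dimension $2^{m-2}$. Lemma 7 extends the example to the stated $r$ and $d$. ∎

This example uses every degree of the exterior algebra. A comparable diameter can be reached using only degrees up to $\sqrt m$.

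**Proposition 1.** *For every even $L\ge4$ there is an obstruction with $m=L^2$ members, rank at most $L^{2L}$, and $\Delta^2\le\frac12+O(L^{-2})$.*

*Proof.* See Section B.4.

**The eigengap.** Fix $s\in(0,1]$ and assume that
$$
\{J_i,J_j\}\succeq-2s^2I\quad\text{for all }i,j. \tag{4}
$$
These anticommutators average to $2B^2$. If $Bx$ is small, the one-sided bound (4) therefore forces most pairs to almost anticommute on $x$. We need this property to survive about $1/s$ further reflections.

Write $\mathbb E$ for expectation over independent uniform indices, and define
$$
\Phi(X)=\mathbb E\,J_iXJ_i,\qquad \chi=s^2(B^2+s^2I)^{-1}.
$$
The matrix $\chi$ is a soft projector onto the eigenvectors of $B$ with eigenvalues of size $O(s)$.

**Lemma 4.** *Under (4), $\|\Phi(\chi)-\chi\|\le5s$. Moreover, $\Xi_j=\Phi(J_j\chi)+J_j\chi$ satisfies $\mathbb E\|\Xi_jx\|^2\le(11s)^2$ for every unit vector $x$.*

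Call a uniformly random $J_i$ a *letter*. For a random vector $v$, write $\|v\|_{L^2}^2=\mathbb E\|v\|^2$.

**Lemma 5.** *Assume (4), put $\varepsilon=10^{-4}$, and let $x$ be a unit vector with $x^\top(I-\chi)x\le\varepsilon$. Let $T_1,T_2$ be products of $k_1,k_2$ letters and let $J$ be a further letter, all letters being independent. If $k_1+k_2\le\varepsilon/s$, then*
$$
\big\|JT_2T_1x-(-1)^{k_2}T_2JT_1x\big\|_{L^2}\le\tfrac18 .
$$

Lemma 5 lets us store about $1/s$ bits in a quantum state and recover any one of them. This takes exponentially many dimensions.

**Proposition 2.** *Let $\sigma>0$. If $\{J_i,J_j\}\succeq-2\sigma^2I$ for all $i,j$, and $B$ has an eigenvalue in $[-\sigma,\sigma]$, then $1/\sigma\lesssim\log(2r)$.*

These three statements are proved in Sections B.5–B.7.

*Proof of Theorem 4.* By (1), $\{J_i,J_j\}\succeq-2\sigma^2I$. For small enough $c$, Proposition 2 gives $|B|\succeq\sigma I$. Since $\{B,J_j\}\succeq-2\sigma^2I$, Lemma 6 gives $\{\operatorname{sign}B,J_j\}\succeq-2\sigma I$. By (1), the positive eigenspace $U$ of $B$ satisfies $\|P_U-P_j\|^2\le(1+\sigma)/2<1$. It therefore has dimension $r$. The eigenvalue bounds follow from $\bar P=(I+B)/2$. ∎

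*Proof of Theorem 3.* In the range of Theorem 4, the leading eigenspace of $\bar P$ is a nontrivial symmetric rule. This gives the lower bound.

For the upper bound we may assume that $r$ is large. The largest even $L$ with $L^{2L}\le r$ satisfies $L\gtrsim\log r/\log\log r$. Apply Proposition 1 with this $L$, and pad to rank $r$ by Lemma 7. ∎

### 2.4 Consequences for distributed eigenspace estimation

Suppose that $V_i$ is the leading eigenspace of a symmetric matrix $\hat X^i$.

**Small perturbations.** The setting of [4] has $\|\hat X^i-X\|<\delta/8$, where $X$ has eigengap at least $\delta$. The $\sin\Theta$ theorem [7] places each $V_i$ within $1/7$ of the leading eigenspace of $X$, so $\Delta\le2/7$. Theorem 1 shows that [4, Algorithm 2], unmodified, converges linearly to the same limit from every local reference.

**Heterogeneous machines.** Now assume only that each $\hat X^i$ has eigengap at least $\delta$, and put $h=\max_{i,j}\|\hat X^i-\hat X^j\|/\delta$. The two numbers
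$$
\lambda_r(\hat X^i)-\lambda_{r+1}(\hat X^j),\qquad \lambda_r(\hat X^j)-\lambda_{r+1}(\hat X^i)
$$
sum to at least $2\delta$. One of them is at least $\delta$, so the $\sin\Theta$ theorem gives $\Delta\le h$. Equality holds for $\hat X^i=\delta P_i$. Hence Theorems 1–3 also give the critical values of $h$. The symmetries of an obstruction permute the matrices $\delta P_i$, so sending entire local matrices would not remove the need for a reference.

**Almost invariant subspaces.** Apply Theorem 4 to an orbit of a finite orthogonal group. If the group moves an $r$-dimensional subspace by squared distance at most $\frac12+\frac{c^2}{2\log^2(2r)}$, then it has an invariant subspace at distance less than $1$ from it. The tuple in Proposition 1 is an orbit, and its proof uses only that group. So the allowed excess over $\frac12$ is optimal up to a factor $O((\log\log r)^2)$.

## 3 Discussion

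Singling out one machine lets Procrustes fixing handle all pairwise angles below $90^\circ$. In high rank, symmetric rules handle only about half of this range. For a given number of machines, the Procrustes mean attains the best threshold that is valid in all ranks.

Two gaps remain. The bounds in Theorem 3 differ by a factor $(\log\log r)^2$, and we do not know which is correct. Also, we prove convergence of undamped refinement only for $\Delta^2<\frac13$, while damping reaches $\frac12$. By Remark 1, no constant above $\frac12$ is possible.

## References

[1] B. Afsari. Riemannian $L^p$ center of mass: existence, uniqueness, and convexity. *Proc. Amer. Math. Soc.* 139, 2011.

[2] R. Bhatia, T. Jain, Y. Lim. On the Bures–Wasserstein distance between positive definite matrices. *Expo. Math.* 37, 2019.

[3] R. Chao, B. Reichardt, C. Sutherland, T. Vidick. Overlapping qubits. *ITCS*, 2017.

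[4] V. Charisopoulos, A. R. Benson, A. Damle. Communication-efficient distributed eigenspace estimation. arXiv:2009.02436.

[5] V. Charisopoulos, A. Damle. Communication-efficient distributed eigenspace estimation with arbitrary node failures. arXiv:2206.00127.

[6] G. Chichilnisky. Social choice and the topology of spaces of preferences. *Adv. Math.* 37, 1980.

[7] C. Davis, W. M. Kahan. The rotation of eigenvectors by a perturbation. III. *SIAM J. Numer. Anal.* 7, 1970.

[8] J. Fan, D. Wang, K. Wang, Z. Zhu. Distributed estimation of principal eigenspaces. *Ann. Statist.* 47, 2019.

[9] M. Fickus, E. Gomez-Leos, J. W. Iverson. Radon–Hurwitz Grassmannian codes. arXiv:2404.06417.

[10] W. Fulton, J. Harris. *Representation Theory: A First Course.* Springer, 1991.

[11] D. Garber, O. Shamir, N. Srebro. Communication-efficient algorithms for distributed stochastic principal component analysis. *ICML*, 2017.

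[12] J. C. Gower. Generalized Procrustes analysis. *Psychometrika* 40, 1975.

[13] D. B. Kaplan. A method for simulating chiral fermions on the lattice. *Phys. Lett. B* 288, 1992.

[14] P. W. H. Lemmens, J. J. Seidel. Equi-isoclinic subspaces of Euclidean spaces. *Indag. Math.* 35, 1973.

[15] S. Ling. Generalized orthogonal Procrustes problem under arbitrary adversaries. arXiv:2106.15493.

[16] A. Nayak. Optimal lower bounds for quantum automata and random access codes. *FOCS*, 1999.

[17] D. Ostrev, T. Vidick. Entanglement of approximate quantum strategies in XOR games. *Quantum Inf. Comput.* 18, 2018.

[18] A. Weinstein. Almost invariant submanifolds for compact group actions. arXiv:math/9908133.

[19] R. Zheng, M. Tang. Limit results for distributed estimation of invariant subspaces in multiple networks inference and PCA. arXiv:2206.04306.

## A Auxiliary results

We write $\mathrm i=\sqrt{-1}$.

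**Lemma 6.** *Let $A,A',J$ be symmetric, with $A$ invertible.*

1. *If $\{A,J\}\succeq\beta I$ for some $\beta\in\mathbb R$, then $\{\operatorname{sign}A,J\}\succeq\beta|A|^{-1}$.*
2. *If $|A|,|A'|\succeq\mu I\succ0$, then $\|\operatorname{sign}A-\operatorname{sign}A'\|\le\|A-A'\|/\mu$.*

*Proof.* Let $G_t=(A+\mathrm itI)^{-1}$. As $T\to\infty$, we have $\int_{-T}^TG_t\,dt\to\pi\operatorname{sign}A$ and $\int_{-T}^TG_t^*G_t\,dt\to\pi|A|^{-1}$. For part 1, integrate
$$
G_t^*J+JG_t=G_t^*\{A,J\}G_t\succeq\beta\,G_t^*G_t .
$$
For part 2, integrate the resolvent bound $\|G_t-G_t'\|\le\|A-A'\|/(\mu^2+t^2)$. ∎

**Lemma 7** (Padding). *If $(V_i)$ is an obstruction in $\mathbb R^{d}$, then $(V_i\oplus\mathbb R^p\oplus0)$ is an obstruction in $\mathbb R^{d}\oplus\mathbb R^p\oplus\mathbb R^q$ with the same diameter.*

*Proof.* Changing the sign of either new summand is a symmetry. An invariant subspace therefore splits as $U_0\oplus U_1\oplus U_2$, with $U_0$ invariant under the original symmetries. If it is at distance less than $1$ from the $i$th member, then $\|P_{U_0}-P_i\|<1$. This contradicts the assumption on $(V_i)$. ∎

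**Lemma 8** ([10, Proposition 3.12 and Exercise 4.6]). *For $0\le\ell\le m-1$, the representation $\bigwedge^\ell E$ of $\mathfrak S_m$ is the irreducible one with partition $(m-\ell,1^\ell)$. In particular, these representations are pairwise non-isomorphic.*

**Lemma 9** (Nayak's bound [16], averaged form). *Let $b$ be uniform on $\{\pm1\}^K$, and let $\rho_b$ be positive semidefinite matrices of trace one on $\mathbb C^D$. Suppose that there are Hermitian $O_1,\dots,O_K$ with $\|O_t\|\le1$ and*
$$
\frac1K\sum_t\mathbb E\big[b_t\operatorname{tr}(O_t\rho_b)\big]\ge\frac12 .
$$
*Then $\log_2D\ge K/6$.*

*Proof.* The measurement $(I\pm O_t)/2$ recovers $b_t$ with some probability $p_t$, and the $p_t$ average to at least $3/4$. Let $\mathsf Q$ denote the quantum system and $H$ the binary entropy. The chain rule for independent bits, Holevo's bound and Fano's inequality give
$$
\log_2D\ge I(b;\mathsf Q)\ge\sum_tI(b_t;\mathsf Q)\ge\sum_t\big(1-H(p_t)\big).
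$$
By concavity of $H$, the last sum is at least $K(1-H(3/4))\ge K/6$. ∎

## B Omitted proofs

### B.1 Proof of Lemma 1

By (1),
$$
A_i^2=2I+\{J_W,J_i\}=4I-4(P_W-P_i)^2 .
$$
This gives the bounds on $|A_i|$ and shows that $A_i^2$ commutes with $J_W$ and $J_i$. Since $A_iW=2P_iW$, it follows that $A_i^2W=4WC_i^2$. Hence $R_iW=P_iWC_i^{-1}=\tilde V_i$.

Put $\kappa=1-2\Delta^2$, so that $\gamma=(1+(m-1)\kappa)/m$. Since $\{J_W,J_j\}\succeq0$, we have $\{A_i,J_j\}\succeq2\kappa I$. Lemma 6 gives $\{R_i,J_j\}\succeq2\kappa|A_i|^{-1}$. This is at least $\kappa I$ if $\kappa\ge0$, and at least $\sqrt2\kappa I$ if $\kappa<0$.

For $i=j$ we have $\{A_j,J_j\}=A_j^2$, so $\{R_j,J_j\}=|A_j|\succeq\sqrt2I$. Averaging over $i$ gives at least $\gamma I$ in the first case and at least $\sqrt2\gamma I$ in the second. ∎

### B.2 Proof of Lemma 2

By (1), $\{B,J_j\}\succeq2\gamma I$. Thus $B$ is invertible, and Lemma 6 gives $\{\operatorname{sign}B,J_j\}\succ0$. By (1) again, the positive eigenspace of $B$ has dimension $r$ and lies in $\mathcal B_0$.

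Now let $W\in\mathcal B_0$, and let $x$ be a unit vector in its span. By Lemma 1, the next iterate is the image of this span under $\alpha I+\bar R$.

If $\alpha\ge2/\gamma$, the vector $y=x+\alpha^{-1}\bar Rx$ has norm at most $2$, and
$$
y^\top J_jy\ge x^\top J_jx+\alpha^{-1}x^\top\{\bar R,J_j\}x-\alpha^{-2}\ge\frac\gamma{2\alpha}.
$$
So $y\ne0$ and $y^\top J_jy\ge a\|y\|^2$.

If $\alpha=0$, let $y$ be the average of the unit vectors $v_i=R_ix\in\operatorname{span}V_i$. Part 2 of Lemma 6 gives $\|v_i-v_l\|\le\sqrt2\Delta$. Therefore
$$
\|y\|^2=1-\frac1{2m^2}\sum_{i,l}\|v_i-v_l\|^2\ge1-\Delta^2 .
$$
Also $\|(I-P_j)y\|\le\Delta$. Thus $y^\top J_jy=\|y\|^2-2\|(I-P_j)y\|^2\ge1-3\Delta^2\ge a\|y\|^2$. ∎

### B.3 Proof of Lemma 3

For $X\succeq0$ and $C\succ0$, expanding $\|C^{-1/2}X^{1/2}-C^{1/2}\|_F^2\ge0$ gives
$$
\operatorname{tr}X^{1/2}\le\tfrac12\operatorname{tr}(C^{-1}X+C),
$$
with equality at $X=C^2$. Take $X=\tilde V_i^\top Y\tilde V_i$ and $C=C_i$ to obtain
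$$
F(Y)-f(W)\le\tfrac12\operatorname{tr}\big(M(Y-P_W)\big),\qquad M=\frac1m\sum_i\tilde V_iC_i^{-1}\tilde V_i^\top .
$$
Use blocks with respect to $W$ and its orthogonal complement. Let $\nu=\sqrt{(1+a)/2}$, so that $\nu I\preceq C_i\preceq I$. By (2),
$$
M_{11}=\bar C:=\frac1m\sum_iC_i\succeq\nu I,\qquad \|M_{21}\|_F=\|g\|_F,\qquad M_{22}\preceq\frac{1-\nu^2}{\nu}I .
$$
The matrices $I-Y_{11}$ and $Y_{22}$ are positive semidefinite with trace $e^2$. Since $Y^2\preceq Y$, we also have $\|Y_{21}\|_F\le e$. The first inequality in (3) follows because $\nu-(1-\nu^2)/\nu=a/\nu\ge a$.

For the second inequality, write $H=\alpha W+\bar V(W)=WD+g$ with $D=\alpha I+\bar C$. As $f$ depends only on the span, we may take $W^+$ to be the polar factor of $H$. Then
$$
f(W^+)\ge\langle W^+,\bar V(W)\rangle\ge\operatorname{tr}|H|-\alpha r,\qquad f(W)=\operatorname{tr}D-\alpha r .
$$
Since $|H|^2=D^2+g^\top g$, we have $|H|\succeq D$. Both matrices have norm at most $1+\alpha$, so
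$$
\|g\|_F^2=\operatorname{tr}\big[(|H|-D)(|H|+D)\big]\le2(1+\alpha)\operatorname{tr}(|H|-D). \qquad ∎
$$

### B.4 Proof of Proposition 1

*Construction.* Put $t=\tan(\pi/L)$. Let $\phi_0<\dots<\phi_L$ be equally spaced, with endpoints $\pm(\pi/2-\pi/L)$, and set $\mu_\ell=t\tan\phi_\ell$. Then $\mu_0=-1$ and $\mu_L=1$. The spacing is less than $\pi/L$, so the subtraction formula for the tangent gives
$$
0<\mu_{\ell+1}-\mu_\ell\le t^2+\mu_\ell\mu_{\ell+1}. \tag{5}
$$
Define $\theta_\ell\in[0,\pi/2]$ by $\cos2\theta_\ell=(-1)^\ell\mu_\ell$. For a unit vector $x\in E$, let $V_x$ be the image of $\bigoplus_{\ell=0}^L\bigwedge^\ell(x^\perp)$ under the isometry
$$
\omega\mapsto\cos\theta_\ell\;\omega+\sin\theta_\ell\;x\wedge\omega,\qquad\omega\in\textstyle\bigwedge^\ell(x^\perp).
$$
We have $\theta_0=\pi/2$ and, since $L$ is even, $\theta_L=0$. Thus $V_x$ lies in $\bigoplus_{\ell=1}^L\bigwedge^\ell E$, which we take as the ambient space. The construction is equivariant under orthogonal maps of $E$. Our tuple is $V_i=V_{u_i}$, and its rank is $\sum_{\ell\le L}\binom{m-2}{\ell}\le m^L=L^{2L}$.

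*The tuple is an obstruction.* By Lemma 8, an $\mathfrak S_m$-invariant subspace has the form $U=\bigoplus_{\ell\in\mathcal I}\bigwedge^\ell E$ with $\mathcal I\subseteq\{1,\dots,L\}$. Suppose that $\operatorname{dist}(U,V_i)<1$. Then orthogonal projection $U\to V_i$ is an isomorphism of representations of the stabilizer $\mathfrak S_{m-1}$ of $i$.

The space $E'=u_i^\perp$ is the standard representation of this stabilizer, and
$$
\textstyle\bigwedge^\ell E\cong\bigwedge^\ell E'\oplus\bigwedge^{\ell-1}E' .
$$
Since $L\le m-2$, Lemma 8 shows that $U$ has $2|\mathcal I|$ irreducible constituents, counted with multiplicity. But $V_i\cong\bigoplus_{\ell=0}^L\bigwedge^\ell E'$ has $L+1$ constituents, an odd number. This is a contradiction.

*Diameter.* First take orthogonal unit vectors $x,y$. Let $\omega$ run over a homogeneous orthonormal basis of $\bigwedge(\{x,y\}^\perp)$. Both $V_x$ and $V_y$ split over the mutually orthogonal blocks
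$$
\operatorname{span}\{\omega,\ x\wedge\omega,\ y\wedge\omega,\ x\wedge y\wedge\omega\}.
$$
Blocks with $\deg\omega>L$ do not contribute. For $\deg\omega=L$, both subspaces meet the block in $\mathbb R\omega$. For $\deg\omega=\ell<L$, the part of $V_x$ in the block has orthonormal basis
$$
\cos\theta_\ell\,\omega+\sin\theta_\ell\,x\wedge\omega,\qquad \cos\theta_{\ell+1}\,y\wedge\omega+\sin\theta_{\ell+1}\,x\wedge y\wedge\omega .
$$
Exchanging $x$ and $y$ gives a basis for the part of $V_y$. The matrix of inner products between the two bases is
$$
\begin{pmatrix}\cos^2\theta_\ell&\sin\theta_\ell\cos\theta_{\ell+1}\\ \sin\theta_\ell\cos\theta_{\ell+1}&-\sin^2\theta_{\ell+1}\end{pmatrix}.
$$
Put $p=(-1)^\ell(\mu_\ell+\mu_{\ell+1})/2$ and $q=(-1)^\ell(\mu_\ell-\mu_{\ell+1})/2$. The eigenvalues of this matrix are $q/2\pm\varrho$, where $\varrho^2=(1+p^2)/2-q^2/4\le1$. By (5), $2|q|\le t^2+p^2$. Both squared eigenvalues are therefore at least
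$$
\frac{1+p^2}2-|q|\ge\frac{1-t^2}2 .
$$
Hence $\operatorname{dist}^2(V_x,V_y)\le(1+t^2)/2$.

Finally, a plane rotation through $\psi=\arcsin\frac1{m-1}$ makes $u_j$ orthogonal to $u_i$. Its action on $\bigwedge E$ has eigenvalues $1$ and $e^{\pm\mathrm i\psi}$, so it moves any subspace by at most $\psi$. Thus $\Delta\le\sqrt{(1+t^2)/2}+\psi$, and both $t^2$ and $\psi$ are $O(L^{-2})$. ∎

### B.5 Proof of Lemma 4

Put $N_{ij}=\{J_i,J_j\}+2s^2I$, so that $0\preceq N_{ij}\preceq4I$. Let $D_i=\{J_i,B\}$ and $N_i=\mathbb E_jN_{ij}=D_i+2s^2I$. Then $\mathbb EN_i=2(B^2+s^2I)$.

Let $G$ be either of $G_\pm=(B\pm\mathrm isI)^{-1}$, so that $G^*$ is the other one and $\|G\|\le1/s$. We claim that for every complex unit vector $x$,
$$
\mathbb E\|N_i^{1/2}Gx\|^2=2,\qquad \mathbb E\|N_i^{1/2}GJ_ix\|^2\le4. \tag{6}
$$
The first identity follows from the formula for $\mathbb EN_i$. For the second, put $v_i=GJ_ix$, so that $J_iG^{-1}v_i=x$. The Hermitian part of $J_iG^{-1}$ is $D_i/2$. Consequently
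$$
\mathbb E\langle v_i,D_iv_i\rangle=2\operatorname{Re}\mathbb E\langle v_i,x\rangle=2\operatorname{Re}\langle GBx,x\rangle\le2 .
$$
Adding $2s^2\|v_i\|^2\le2$ proves (6).

Next, $GJ_i+J_iG^*=GD_iG^*$, so
$$
\Phi(G)+G^*=\mathbb E\,J_iG(N_i-2s^2I)G^* .
$$
For unit $x,y$, Cauchy–Schwarz and (6) give
$$
\big|\langle y,(\Phi(G)+G^*)x\rangle\big|\le\mathbb E\big|\langle N_i^{1/2}G^*J_iy,\,N_i^{1/2}G^*x\rangle\big|+2\le2\sqrt2+2<5 .
$$
Since $\chi=\frac{\mathrm is}2(G_+-G_-)$, we have
$$
\Phi(\chi)-\chi=\tfrac{\mathrm is}2\big[(\Phi(G_+)+G_-)-(\Phi(G_-)+G_+)\big],
$$
which has norm at most $5s$.

For the second claim, $N_{ij}^2\preceq4N_{ij}$ and (6) give $\|\{J_i,J_j\}GJ_ix\|_{L^2}\le4+2s\le6$. Hence $\|\{J_i,J_j\}\chi J_ix\|_{L^2}\le6s$. Now use
$$
\Xi_j=\mathbb E_i\,\{J_i,J_j\}\chi J_i-J_j\big(\Phi(\chi)-\chi\big)
$$
and Jensen's inequality. ∎

### B.6 Proof of Lemma 5

If $T$ is a product of $k$ independent letters and $X$ is fixed, then $\mathbb E\,T^\top XT=\Phi^k(X)$. The map $\Phi$ is a contraction in the spectral norm, so Lemma 4 gives $\|\Phi^k(\chi)-\chi\|\le5ks$. For $z=T_1x$ and $w=T_2z$, it follows that
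$$
\mathbb E\,z^\top(I-\chi)z\le6\varepsilon,\qquad \mathbb E\,w^\top(I-\chi)w\le6\varepsilon. \tag{7}
$$

Write $J=J_j$. Jensen's inequality and Lemma 4 give $\|\Phi^k(\Xi_j)z\|_{L^2}\le11s$ for every $k$. We also have the telescoping identity
$$
(-1)^{k_2}\Phi^{k_2}(J_j\chi)-J_j\chi=\sum_{k=0}^{k_2-1}(-1)^{k+1}\Phi^k(\Xi_j).
$$
Therefore
$$
\mathbb E\big\langle(-1)^{k_2}T_2Jz,\;J\chi w\big\rangle=\mathbb E\big\langle Jz,\;(-1)^{k_2}\Phi^{k_2}(J\chi)z\big\rangle\ge\mathbb E\,z^\top\chi z-11k_2s\ge1-17\varepsilon .
$$
The two vectors on the left have norm at most one, so their $L^2$ distance is at most $\sqrt{34\varepsilon}$. By (7) and $(I-\chi)^2\preceq I-\chi$, we also have $\|J\chi w-Jw\|_{L^2}\le\sqrt{6\varepsilon}$. The sum of these two bounds is less than $1/8$. ∎

### B.7 Proof of Proposition 2

Put $s=100\sigma$ and $K=\lfloor\varepsilon/(2s)\rfloor$. It suffices to prove $K\lesssim\log(2r)$. We may assume that $K\ge1$, so that $s\le1$ and (4) holds. A unit eigenvector $x$ of $B$ with eigenvalue in $[-\sigma,\sigma]$ satisfies the hypothesis of Lemma 5.

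*Encoding.* Draw $3K$ independent letters $X_t,Y_t,Z_t$ and independent uniform signs $b_t$, for $t=1,\dots,K$. Define
$$
M_{t,0}=\tfrac12(I+\mathrm ib_tX_tY_t),\qquad M_{t,1}=\tfrac12Z_t(X_t-\mathrm ib_tY_t).
$$
Because the letters are reflections, $M_{t,0}^*M_{t,0}+M_{t,1}^*M_{t,1}=I$ exactly. Starting from $xx^\top$, apply the maps $\rho\mapsto\sum_kM_{t,k}\rho M_{t,k}^*$ in the order $t=1,\dots,K$. The result $\rho_b$ is positive semidefinite with trace one. Let $O_t$ be the Hermitian part of $\mathrm iX_tY_t$.

*Decoding.* Fix $t$, and drop it from the notation for letters. In any other round $t'$, averaging over $b_{t'}$ cancels the cross terms. That round then acts as conjugation by a uniform choice among
$$
I,\qquad X_{t'}Y_{t'},\qquad Z_{t'}X_{t'},\qquad Z_{t'}Y_{t'} .
$$
Condition on these choices, but not on the letters. The earlier and later rounds become products $T_1$ and $T_2$ of independent letters. Both have even length, and their total length is at most $2K-2$.

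For each of the eight subwords $S$ of $ZXY$, put $e_S=T_2ST_1x$. Define
$$
y_0=\tfrac12(e_\emptyset+\mathrm ib_te_{XY}),\qquad y_1=\tfrac12(e_{ZX}-\mathrm ib_te_{ZY}).
$$
Then $\|y_0\|^2+\|y_1\|^2=1$, and the contribution of these choices to $\mathbb E[b_t\operatorname{tr}(O_t\rho_b)]$ is
$$
\sum_{k=0}^1\mathbb E\operatorname{Re}\langle y_k,\ \mathrm ib_tXYy_k\rangle . \tag{8}
$$

Suppose that a symbol $J\in\{X,Y\}$ is absent from $S$, and that $n$ symbols of $S$ precede it in the order $Z,X,Y$. Lemma 5 gives
$$
\|Je_S-(-1)^ne_{S\cup J}\|_{L^2}\le\tfrac18 .
$$
Multiplying by $J$ gives the same bound with $e_S$ and $e_{S\cup J}$ exchanged. Applying these bounds twice shows that each of
$$
XYe_\emptyset\approx e_{XY},\qquad XYe_{XY}\approx-e_\emptyset,\qquad XYe_{ZX}\approx-e_{ZY},\qquad XYe_{ZY}\approx e_{ZX}
$$
holds with $L^2$ error at most $1/4$. Hence $\|\mathrm ib_tXYy_k-y_k\|_{L^2}\le1/4$ for $k=0,1$, and (8) is at least $1/2$.

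*Dimension.* We have shown that $\mathbb E[b_t\operatorname{tr}(O_t\rho_b)]\ge1/2$ for every $t$, with the expectation taken over both letters and signs. Fix a realization of the letters for which the average over $t$ is at least $1/2$.

Consider the complex span of $x$ and the $3K$ corresponding subspaces. It is invariant under those letters, because $J_iv+v\in\operatorname{span}V_i$ for every $v$. It therefore supports every $\rho_b$, and its dimension is at most $1+3Kr$. Compressing the $O_t$ to this space and applying Lemma 9 gives
$$
K/6\le\log_2(1+3Kr).
$$
This implies $K\lesssim\log(2r)$. ∎
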